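# Optimal Bayesian Inference for the Eigenstructure of High-Dimensional Approximate Factor Models with Weak Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Large economic panels are commonly summarized by a few latent factors, some of which may be weak. With $p$ variables and $n\ll p$ observations, existing Bayesian theory for approximate factor models requires factor strengths of order at least $p/n$. It bounds the relative error of a strength $\lambda$ by $n^{-1/2+\delta}+\lambda^{-1}\sqrt{p/n}$. We show that, once two spectral moments of the idiosyncratic covariance are calibrated to the data, the posterior contracts at the minimax rate $n^{-1/2}+\lambda^{-1}$. This holds above an explicit threshold of order $\sqrt{p/n}$, below which consistent estimation is impossible. When $\lambda\gg\sqrt n$, we prove a Bernstein–von Mises theorem with the efficient variance. We also find the leading constant of the posterior eigenvector error. The strengths may be of different orders, provided the largest grows subexponentially in $n$.

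## 1 Introduction

Panels of macroeconomic indicators and asset returns often contain many more series than observations, and the series move together. The approximate factor model of Chamberlain and Rothschild (1983) describes this through
$$Y_i=Bf_i+\epsilon_i,\qquad \Sigma_0=\operatorname{Cov}(Y_i)=BB^T+\Sigma_e,\qquad i=1,\dots,n.$$
Here $B$ is $p\times k$, and $\Sigma_e$ has bounded spectrum but need not be diagonal. We call the nonzero eigenvalues of $BB^T$ the factor strengths. A market-wide factor has strength of order $p$, while a factor confined to one sector can be much weaker.

Frequentist theory covers a wide range of strengths. Wang and Fan (2017) and Cai, Han and Pan (2020) treat large spikes. Weak spikes undergo the phase transition of Baik, Ben Arous and Péché (2005) and Paul (2007), which lies at scale $\sqrt{p/n}$ when $p/n\to\infty$. Donoho and Feldman (2022), Jing et al. (2025) and Seo (2026) study sample eigenstructure and point estimation in this regime.

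Bayesian theory is less complete. Gao and Zhou (2016) obtain posterior normality for eigenvalues when $p$ is small relative to $n$. Lee et al. (2024) and Kim et al. (2025) obtain rates for spiked covariance matrices with $p>n$.

The closest work is Kim and Lee (2026a), who write $BB^T=U\Lambda U^T$ and place priors on $(U,\Lambda,\Sigma_e)$. Let $\lambda_{0,i}$ be the eigenvalues of $\Sigma_0$. Their Theorem 4.2 bounds the relative error of the posterior mean by
$$O\Big(n^{-1/2+\delta}+\lambda_{0,i}^{-1}\sqrt{p/n}\Big).\tag{1.1}$$
It assumes $\lambda_{0,k}\gtrsim p/n$, a bounded ratio $\lambda_{0,1}/\lambda_{0,k}$, and further growth conditions. The revised version (Kim and Lee, 2026b) identifies the bias caused by a misspecified noise level. It learns that level from the data and proves (1.1) for the posterior absolute error under the first two assumptions. Neither version gives a limiting posterior distribution.

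This paper makes three contributions.

First, we replace (1.1) by the minimax rate $n^{-1/2}+\lambda_{0,i}^{-1}$. We also lower the required strength from order $p/n$ to the exact threshold $\{\operatorname{tr}(\Sigma_e^2)/n\}^{1/2}$ and remove the bound on $\lambda_{0,1}/\lambda_{0,k}$. The prior attaining this is that of Kim and Lee (2026a), with fixed shape parameters and two moment constraints. The result follows from a theorem for general orthogonally invariant priors with bounded spectrum, which also applies to their original prior.

Second, we prove a Bernstein–von Mises theorem in total variation. Credible intervals therefore have asymptotically exact frequentist coverage.

Third, we sharpen the order bound for the posterior eigenvector error to an asymptotic formula.

The one restriction on $\Sigma_0$ that we add is $\log\lambda_{0,1}=o(n)$, which excludes exponentially large dimensions and spikes.

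The proofs study the likelihood averaged over eigenvectors. For fixed $p$, its Laplace approximation goes back to Anderson (1965). Dharmawansa, Johnstone and Onatski (2014) proved local asymptotic normality for a single-spiked $F$-ratio in proportional dimension, using a contour integral. Our noise covariance is not scalar, and the prior may misspecify its spectrum. We therefore use integration by parts on the orthogonal group, that is, Schwinger–Dyson identities. These are localized by a change of measure in the manner of Schwartz (1965).

Section 2 describes the model, Section 3 the priors, and Section 4 the results. Section 5 concludes, and the Appendix contains the proofs.

## 2 Model and Identification Target

### 2.1 Notation

We use $\|\cdot\|$ for the Euclidean and spectral norms, $I(\cdot)$ for an indicator, and $\mathbb V_{p,k}$ for the $p\times k$ matrices with orthonormal columns. We write $\operatorname{etr}(A)=e^{\operatorname{tr}A}$ and $m_l(A)=p^{-1}\operatorname{tr}A^l$.

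Positive constants $c,C$ may change between occurrences. They depend neither on $n$ nor on the parameters over which a statement is uniform. An event holds *with high probability* (w.h.p.) if its probability under the true law $\mathbb P_0$ tends to one.

### 2.2 Approximate Factor Model

The columns of $Y=(Y_1,\dots,Y_n)$ are independent $N_p(0,\Sigma_0)$ vectors, and $k$ is fixed and known. Let $(\lambda_{0,j},\xi_{0,j})$ and $(\hat\lambda_j,\hat\xi_j)$ be the eigenpairs of $\Sigma_0$ and $S=YY^T/n$, in decreasing order. Define
$$m_{0,l}=\frac1p\sum_{j>k}\lambda_{0,j}^l,\qquad s=\Big(\frac{p\,m_{0,2}}n\Big)^{1/2},\qquad d_i=\frac{p}{n\lambda_{0,i}}.$$

The model covariance is $\Sigma=U\Lambda U^T+\Sigma_e$, with $U\in\mathbb V_{p,k}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. The ordered entries of $\Lambda$ are $\lambda_{(1)}\ge\dots\ge\lambda_{(k)}$, and $u_{(i)}$ is the column of $U$ belonging to $\lambda_{(i)}$.

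### 2.3 Common Component and Full Covariance

By Weyl's inequality, the true factor strengths differ from $\lambda_{0,1},\dots,\lambda_{0,k}$ by $O(1)$. Our eigenvalue results tolerate such a change, so they hold for either target. The strengths themselves are identified only up to $O(1)$, because a bounded part of $BB^T$ can be moved into $\Sigma_e$. This is the origin of the term $\lambda_{0,i}^{-1}$ in the minimax rate.

## 3 Prior Specification

We consider independent priors
$$U\sim\mathrm{Unif}(\mathbb V_{p,k}),\qquad \lambda_j\sim\mathrm{IG}(a_j-1,h/2),\qquad \Sigma_e\sim\Pi_e,\tag{3.1}$$
where $h>0$ is fixed. The law $\Pi_e$ is any distribution that is invariant under orthogonal conjugation and supported on $b_0I_p\preceq\Sigma_e\preceq b_1I_p$, for constants $0<b_0<b_1$. Both $\Pi_e$ and the $a_j$ may depend on the data. Kim and Lee (2026a) take a truncated inverse-Wishart law and data-dependent $a_j$.

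Estimate the first two noise moments by
$$\hat m_1=\frac{n}{p(n-k)}\sum_{j=k+1}^n\hat\lambda_j,\qquad \hat m_2=\frac1p\sum_{j=k+1}^n\Big(\hat\lambda_j-\frac{p\hat m_1}n\Big)^2.$$
The first estimator is also used by Kim and Lee (2026b). The *calibrated prior* has fixed $a_j>1$ and
$$\begin{aligned}\pi(\Sigma_e)\propto{}&\mathrm{IW}(\Sigma_e\mid\nu_0,\psi I_p)\,I(b_0I_p\preceq\Sigma_e\preceq b_1I_p)\\&\times I\Big(|m_1(\Sigma_e)-\hat m_1|\le\frac{\log n}{\sqrt{np}},\ |m_2(\Sigma_e)-\hat m_2|\le\frac{\log n}{n}\Big).\end{aligned}\tag{3.2}$$
The hyperparameters $\nu_0,\psi$ are arbitrary. If the constraints define a null set, the last indicator is omitted.

## 4 Theoretical Results

We impose the following conditions, with positive constants $c_0<C_0$ and $\delta_0<1$.

- **A1.** $p/n\to\infty$.
- **A2.** $c_0\le\lambda_{0,p}\le\lambda_{0,k+1}\le C_0$.
- **A3.** $\lambda_{0,j+1}\le(1-\delta_0)\lambda_{0,j}$ for $j<k$.
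- **A4.** $\lambda_{0,k}\ge(1+\delta_0)s$.
- **A5.** There are a nonrandom sequence $\bar a\ge2$ and bounded nonrandom sequences $e_1,e_2\ge0$ with
$$\bar a\log(n\lambda_{0,1})=o(n),\qquad \frac pn e_1+se_2=o(\lambda_{0,k}),$$
such that w.h.p. $1+\delta_0\le a_j\le\bar a$ for all $j$, and $|m_l(\Sigma_e)-m_{0,l}|\le e_l$ for $l=1,2$ on the support of $\Pi_e$.

Condition A4 allows $d_k$ to diverge. Condition A5 says that the weaker the factors are, the better the prior must match the noise moments.

For constants $\rho,c_1>0$, put
$$\mathcal N=\Big\{\lambda:\max_{i\le k}\Big|\frac{\lambda_i}{\lambda_{0,i}}-1\Big|\le\rho\Big\},\qquad K_n=\sqrt{n/p}+e_1+\frac pn I(e_1>c_1).$$

**Lemma 4.1.** *Assume A1–A5. There are $\rho,c_1,c>0$ such that the following holds w.h.p. The posterior of $(\lambda_{(1)},\dots,\lambda_{(k)})$ is a mixture of densities $\pi_\omega$, indexed by $\omega=(U,\Sigma_e)$ in the support of the prior. Uniformly in $\omega$,*
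$$\int_{\mathcal N^c}(1+\lambda_1)\pi_\omega(\lambda)\,d\lambda\le e^{-cn},\tag{4.1}$$
*and, for $\lambda\in\mathcal N$ and $i\le k$,*
$$\begin{aligned}\lambda_i\frac{\partial\log\pi_\omega}{\partial\lambda_i}={}&\frac{n}{2\lambda_i}\Big[\hat\lambda_i-\lambda_i-\frac pn\Big\{m_1(\Sigma_e)+\frac{m_2(\Sigma_e)}{\lambda_i}\Big\}\Big]\\&-a_i(\lambda)+O\Big(1+\frac{n(1+K_n)}{\lambda_i}\Big).\end{aligned}\tag{4.2}$$
*Here $a_i(\lambda)$ is a convex combination of $a_1,\dots,a_k$.*

Thus integrating out the eigenvectors already corrects the bias of $\hat\lambda_i$. To the accuracy we need, the correction depends on $\Sigma_e$ only through two moments.

Let $\tilde\lambda_i$ be the larger root of
$$x+\frac pn\Big(\hat m_1+\frac{\hat m_2}{x}\Big)=\hat\lambda_i,$$
which exists w.h.p. Define
$$R_i=\frac1{\lambda_{0,i}}+d_ie_1+\frac{d_ie_2}{\lambda_{0,i}}+\frac{\bar a}n,\qquad \tau_i^2=\frac{2}{1-s^2/\lambda_{0,i}^2}.$$

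**Theorem 4.2.** *Assume A1–A5.*

*(a) For each $i\le k$,*
$$\mathbb E\Big[\frac{|\lambda_{(i)}-\lambda_{0,i}|}{\lambda_{0,i}}\,\Big|\,Y\Big]=O_p(n^{-1/2}+R_i).$$

*(b) If $\sqrt nR_j\to0$ for some $j\le k$, then*
$$\Big\|\mathcal L\Big(\Big\{\frac{\sqrt n(\lambda_{(i)}-\tilde\lambda_i)}{\tau_i\lambda_{0,i}}\Big\}_{i\le j}\,\Big|\,Y\Big)-N_j(0,I_j)\Big\|_{\rm TV}\to0$$
*in probability, and*
$$\Big\{\frac{\sqrt n(\tilde\lambda_i-\lambda_{0,i})}{\tau_i\lambda_{0,i}}\Big\}_{i\le j}\Rightarrow N_j(0,I_j).$$
*In particular, for $i\le j$, the coverage of an equal-tailed credible interval for $\lambda_{(i)}$ tends to its nominal level.*

**Corollary 4.3.** *Assume A1–A4 and $\log\lambda_{0,1}=o(n)$. Under the calibrated prior with $[c_0,C_0]\subset[b_0,b_1]$,*
$$\mathbb E\Big[\frac{|\lambda_{(i)}-\lambda_{0,i}|}{\lambda_{0,i}}\,\Big|\,Y\Big]=O_p\Big(\frac1{\sqrt n}+\frac1{\lambda_{0,i}}\Big),\qquad i\le k,$$
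*and Theorem 4.2(b) holds whenever $\lambda_{0,j}/\sqrt n\to\infty$.*

Compared with (1.1), the first term loses the factor $n^\delta$ and the second loses the factor $\sqrt{p/n}$. For example, if $p=n^{3/2}$ and $\lambda_{0,i}\asymp p/n$, the rate improves from $n^{-1/4}$ to $n^{-1/2}$. At strengths of order $\sqrt{p/n}$, the expression (1.1) does not tend to zero. If $p\gg n^2$, our Bernstein–von Mises theorem holds even at those strengths.

The variance $\tau_i^2$ is efficient. Expansion (C.3) below shows that the experiment with known bulk eigenvalues and uniformly distributed eigenvectors is locally asymptotically normal, with information $\operatorname{diag}(\tau_i^{-2})$. By the local asymptotic minimax theorem (Hájek, 1972), no estimator has a smaller asymptotic squared error uniformly over eigenvectors and local alternatives. The rate and the threshold are also optimal.

**Proposition 4.4.** *Let $\Sigma_0=\lambda uu^T+\Sigma_e$, with $\|u\|=1$ and $c_0I_p\preceq\Sigma_e\preceq C_0I_p$.*

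*(a) Let $x_n\to\infty$. For large $n$, every estimator $\check\lambda$ satisfies*
$$\sup_{\lambda\in[x_n,2x_n],\,u,\,\Sigma_e}\mathbb P\big\{|\check\lambda/\lambda-1|\ge c(n^{-1/2}+x_n^{-1})\big\}\ge c.$$

*(b) Fix any sequence of known matrices $\Sigma_e$, and $0<\theta_-<\theta_+<1$. No estimator satisfies $\check\lambda/\lambda\to1$ in probability uniformly over $u$ and over $\lambda/\{\operatorname{tr}(\Sigma_e^2)/n\}^{1/2}\in[\theta_-,\theta_+]$.*

By interlacing, $\operatorname{tr}(\Sigma_e^2)/n=s^2(1+o(1))$. Part (b) therefore matches A4, including the constant, for every noise spectrum.

**Theorem 4.5.** *Under A1–A5, for each $i\le k$,*
$$\mathbb E\big[1-(\xi_{0,i}^Tu_{(i)})^2\mid Y\big]=\Big\{1-\frac1{(1+m_{0,1}d_i)^2}\Big\}\{1+O_p(e_1)+o_p(1)\}+O_p(n^{-1}).$$

Theorem 4.3 of Kim and Lee (2026a) gives the order $d_i$ for this loss. Under the calibrated prior, Theorem 4.5 identifies its leading term. When $n^{-1}\ll d_i\ll1$, that term is $2m_{0,1}d_i$, twice the loss of the sample eigenvector.

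**Remark 4.6 (the original prior).** Kim and Lee (2026a) set $a_j=2+n\hat t/\{2(\hat\lambda_j-\hat t)\}$, with $\hat t$ between $\hat\lambda_n$ and $\hat\lambda_{k+1}$. Suppose $\lambda_{0,1}$ grows polynomially and $d_k\log n\to0$. Lemma A.2(b) gives $a_j=2+nm_{0,1}d_j(1+o_p(1))/2$. Hence A5 holds with constant $e_1,e_2$, and $R_i=O(d_k+n^{-1})$.

Theorem 4.2(b) thus applies to their unmodified prior when $\lambda_{0,k}\gg p/\sqrt n$. For comparison, their argument uses a radius $\epsilon$ with $\sqrt{d_k}\ll\epsilon\ll n^{-1/2}$, which requires $\lambda_{0,k}\gg p$.

Some such restriction is necessary for that prior, because its shape parameters correct the bias a second time. Take $k=1$, $p=n^3$ and $\lambda_{0,1}=n^{9/4}$. Let $c_0,C_0,b_0,b_1$ be close enough to one that $K_n=O(1)$. By (C.2), the right side of (4.2) at $\lambda_1=\lambda_{0,1}(1-y)$ is
$$\frac n{2(1-y)}\big\{(1+m_{0,1}d_1)y-m_1(\Sigma_e)d_1+o_p(d_1)\big\}.$$
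The posterior then underestimates $\lambda_{0,1}$ by a relative amount of order $d_1=n^{-1/4}$, which exceeds (1.1) for small $\delta$.

## 5 Conclusion

Calibrating two spectral moments of the idiosyncratic covariance gives rate-optimal Bayesian inference on factor strengths down to the estimation threshold. For strengths much larger than $\sqrt n$, credible intervals are also asymptotically exact and efficient. The results assume Gaussian data, a known number of factors and a prior with bounded noise spectrum. We have not treated a hierarchical prior on the two moments, or the mixing of samplers under (3.2).

## Appendix A. Asymptotic Properties of the Sample Covariance

Except in the proof of Proposition 4.4, A1–A5 are in force and $n$ is large. We enlarge $[b_0,b_1]$ to contain $[c_0,C_0]$. Put
$$q=p-k,\qquad t=pm_{0,1},\qquad r=ns.$$
Then $r^2\asymp np$ and $n\ll r\ll p$. Since $p\le Cn\lambda_{0,k}^2$, every fixed power of $np\lambda_{0,1}$ is $e^{o(n)}$.

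Let $G=Y^TY$ have unit eigenvectors $v_a$, so that $\hat\xi_a=Yv_a/(n\hat\lambda_a)^{1/2}$ for $a\le n$. We write a covariance spectrum as $(\mu,\sigma)$, with $\mu_1\ge\dots\ge\mu_k$ and $\sigma\in[b_0,b_1]^q$. The true spectrum is $(\mu_0,\sigma_0)$. Set $\theta_i=\mu_i/s$, $\theta_{0,i}=\lambda_{0,i}/s$, $\Theta=\operatorname{diag}(\theta)$ and $D=\operatorname{diag}(\sigma)$.

Rotating the data to the eigenbasis of their covariance gives $G=X^TX+W$. The $k\times n$ matrix $X$ has independent rows $x_i\sim N_n(0,\mu_iI_n)$, with joint density $\phi_\mu$. Independently, $W=N^TDN$ for a standard Gaussian $q\times n$ matrix $N$.

For any decomposition $G=X^TX+W$, let $Z$ have columns $z_i=x_i/\sqrt{n\mu_i}$, and write
$$H=\frac{W-tI_n}r,\qquad \Gamma=\frac{G-tI_n}r=H+Z\Theta Z^T.$$
The ordered eigenvalues $\eta_a$ of $H$ and $\gamma_a$ of $\Gamma$ interlace:
$$\gamma_{a+k}\le\eta_a\le\gamma_a.\tag{A.1}$$

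We use the following case of Theorem 2.1 of Wang and Paul (2014). If $n/q\to0$, $\|D\|$ is bounded, and $q^{-1}\operatorname{tr}D^l$ has a positive limit for $l=1,2$, then the spectral distribution of $(N^TDN-\operatorname{tr}(D)I_n)/(n\operatorname{tr}D^2)^{1/2}$ converges almost surely to the semicircle law on $[-2,2]$.

**Lemma A.1.** *Let $\sigma=\sigma_0$.*

*(a) For a constant $M_0\ge3$, $\|H\|\le M_0$ w.h.p. The spectral distribution of $H$ tends in probability to the semicircle law.*

*(b) For fixed $\varepsilon>0$, $\mathbb P_0(\eta_1>2+\varepsilon)\le e^{-cn}$.*

*(c) $\hat m_1-m_{0,1}=O_p((np)^{-1/2})$ and $\hat m_2-m_{0,2}=O_p(n^{-1})$.*

*Proof.* (a) Bernstein's inequality on a $1/4$-net of the sphere gives $\mathbb P_0(\|H\|>x)\le2\cdot9^ne^{-cnx}$ for $x\ge1$. This proves the norm bound and shows that $\|H\|$ has bounded moments. For the spectral distribution, apply the cited theorem along subsequences on which $m_{0,1},m_{0,2}$ converge.

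(b) We adapt the comparison argument of Davidson and Szarek (2001). We have
$$\|W\|=\max_{y\in\mathbb R^q,\ \|v\|=1}(2y^TNv-y^TD^{-1}y).$$
Let $N_1,N_2$ be independent standard Gaussian vectors. The increment variances of $y^TN_1+\|y\|v^TN_2$ exceed those of $y^TNv$ by
$$(\|y\|-\|y'\|)^2+2(\|y\|\|y'\|-y^Ty')(1-v^Tv')\ge0.$$
Apply the Sudakov–Fernique inequality for processes with equal means, and use $2\|y\|\|N_2\|\le\|y\|^2/s+s\|N_2\|^2$. This gives
$$\mathbb E_0\|W\|\le ns+\sum_j\frac{\sigma_j}{1-\sigma_j/s}=t+2r+O(n).$$
The function $\|W\|^{1/2}$ is $\sqrt{b_1}$-Lipschitz in $N$. On $\{\eta_1>2+\varepsilon\}$ it exceeds its mean by at least $c\sqrt n$. Gaussian concentration proves (b).

(c) Direct calculation gives $\mathbb E_0\operatorname{tr}H=0$, $\operatorname{Var}(\operatorname{tr}H)=2$ and $\mathbb E_0\operatorname{tr}H^2=n+1$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}(\operatorname{tr}H^2)\le Cr^{-2}\mathbb E_0\operatorname{tr}(WH^2)\le C.$$
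By (A.1), $\sum_{a>k}|\gamma_a-\eta_a|\le2k\|H\|$. Hence the mean $\bar\gamma$ of $\gamma_{k+1},\dots,\gamma_n$ is $O_p(1/n)$, and $\sum_{a>k}\gamma_a^2=n+O_p(1)$. Now use
$$p\hat m_1=t+r\bar\gamma,\qquad \hat m_2=\frac{m_{0,2}}n\sum_{a>k}(\gamma_a-\bar\gamma)^2.\qquad\square$$

Let $g(x)=(x-\sqrt{x^2-4})/2$, so that $g(\theta+1/\theta)=1/\theta$ for $\theta>1$. Define the levels
$$\ell_j=2+\frac j3\big(\theta_{0,k}+\theta_{0,k}^{-1}-2\big),\qquad j=1,2.$$
By A4, $\ell_1\ge2+c$ and $\ell_2\ge(1+c)\ell_1$. Call $(X,W)$ *$\varepsilon$-regular for $\mu$* if
$$\eta_1\le\ell_1,\qquad \sup_{x\ge\ell_2}\big\|g(x)^{-1}Z^T(x-H)^{-1}Z-I_k\big\|\le\varepsilon.$$
Letting $x\to\infty$ shows that this implies $\|Z^TZ-I_k\|\le\varepsilon$.

Given $\varepsilon_n\to0$, let $\mathcal G$ be the event on which the spectral distribution of $\Gamma$ is within Kolmogorov distance $\varepsilon_n$ of the semicircle law and
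$$-M_0\le\gamma_n\le\gamma_{k+1}\le M_0,\qquad\gamma_k>\ell_2,\qquad \max_{i\le k}|\theta_{0,i}g(\gamma_i)-1|\le\varepsilon_n.$$
The next lemma uses the finite-rank reduction of Benaych-Georges and Nadakuditi (2011).

**Lemma A.2.** *Fix a small $\varepsilon>0$.*

*(a) Let $H$ be nonrandom, with bounded norm, $\eta_1\le\ell_1$, and spectral distribution within $o(1)$ of the semicircle law. If $X\sim\phi_\mu$, then $(X,W)$ is $\varepsilon$-regular for $\mu$ with probability at least $1-e^{-cn}$.*

*(b) For some $\varepsilon_n\to0$, $\mathcal G$ holds w.h.p.*

*(c) On $\mathcal G$, every decomposition $G=X^TX+W$ that is $\varepsilon$-regular for $\mu$ satisfies*
$$|\mu_i/\lambda_{0,i}-1|\le2\varepsilon,\qquad(x_i^Tv_i)^2\ge cn\mu_i,\qquad i\le k.$$

*Proof.* (a) Uniformly for $x\ge\ell_2$, the matrices $g(x)^{-1}(x-H)^{-1}$ are bounded, are Lipschitz in $1/x$, and have normalized trace $1+o(1)$. The entries of $Z$ are independent $N(0,1/n)$. Apply Bernstein's inequality for Gaussian quadratic forms on a finite net of values of $1/x$, including zero.

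(b) For $x>\eta_1$, Sylvester's law of inertia shows that $\gamma_i>x$ exactly when the $i$th eigenvalue of $\Theta^{1/2}Z^T(x-H)^{-1}Z\Theta^{1/2}$ exceeds one. For a regular pair and $x\ge\ell_2$, it follows that
$$(1-\varepsilon)\theta_ig(x)>1\ \Longrightarrow\ \gamma_i>x\ \Longrightarrow\ (1+\varepsilon)\theta_ig(x)>1.\tag{A.2}$$
For each fixed $\varepsilon$, the true pair is regular for $\mu_0$ w.h.p. Apply (A.2) at the two points where $1/g(x)=(1\pm2\varepsilon)\theta_{0,i}$, both of which exceed $\ell_2$. This gives $\gamma_k>\ell_2$ w.h.p. and $\theta_{0,i}g(\gamma_i)\to1$ in probability. The other requirements follow from Lemma A.1 and (A.1).

(c) Letting $x$ approach $\gamma_i$ from either side in (A.2) gives $(1+\varepsilon)^{-1}\le\theta_ig(\gamma_i)\le(1-\varepsilon)^{-1}$. This proves the first claim.

Put $\alpha=\Theta Z^Tv_i$. The eigenvalue equation gives
$$Z\alpha=(\gamma_i-H)v_i,\qquad Z^T(\gamma_i-H)^{-1}Z\alpha=\Theta^{-1}\alpha.\tag{A.3}$$
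By regularity,
$$\sum_j\Big(\frac1{\theta_jg(\gamma_i)}-1\Big)^2\alpha_j^2\le\varepsilon^2\|\alpha\|^2.$$
For $j\ne i$, the coefficient is at least $\delta_0^2/4$ by A3. Thus $\alpha_i^2\ge\|\alpha\|^2/2$. Also $\|Z\alpha\|\ge\gamma_i-\ell_1\ge c\theta_i$. Therefore $(x_i^Tv_i)^2=n\mu_i\alpha_i^2/\theta_i^2\ge cn\mu_i$. $\square$

## Appendix B. Asymptotic Properties of the Integrated Likelihood

By the polar decomposition formula (Muirhead, 1982, Section 2.1), $W$ has density
$$f_\sigma(W)=c_{q,n}\frac{(\det W)^{(q-n-1)/2}}{(\det D)^{n/2}}\int_{\mathbb V_{q,n}}\operatorname{etr}\big(-\tfrac12D^{-1}VWV^T\big)\,dV\tag{B.1}$$
on the positive definite cone. Set $f_\sigma=0$ elsewhere, and write $f_0=f_{\sigma_0}$. The density of $G$ is
$$L(\mu,\sigma)=\int\phi_\mu(X)f_\sigma(G-X^TX)\,dX.$$
Apply (B.1) with $p$ in place of $q$. It shows that $L$ is, up to a factor depending only on the data, the likelihood of $O\operatorname{diag}(\mu,\sigma)O^T$ averaged over a Haar orthogonal matrix $O$.

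Write $\langle\cdot\rangle$ for expectation under Haar measure weighted by this likelihood and normalized. Let $o_j$ be the columns of $O$, and put $x_j=Y^To_j$ for $j\le p$. Under $\langle\cdot\rangle$, the matrix $O^TY$ has the conditional law of the rotated data given $G$. In particular, $X$ has density $\phi_\mu(X)f_\sigma(G-X^TX)/L$. Given $X$, the last $q$ rows are $VW^{1/2}$, where $V$ has density proportional to the integrand in (B.1).

Our estimates will be uniform over
$$\mathcal S=\Big\{\sigma\in[b_0,b_1]^q:\Big|\sum_j\sigma_j^l-pm_{0,l}\Big|\le pe_l+n,\ l=1,2\Big\}.$$
This uniformity is what permits data-dependent priors.

Put $\kappa=1+pe_1/r$. Then $\kappa r\le Cp$ and $\kappa\le C\theta_{0,k}$. By A5, $pe_1/r+e_2=o(\theta_{0,k})$. Split the sequence according to whether $(pe_1/r+e_2)\theta_{0,k}\le1$. It then suffices to treat two cases.

- **Case I:** $pe_1/r+e_2\to0$.
- **Case II:** $\kappa=o(\theta_{0,k})$.

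**Lemma B.1.** *Let $A$ be a covariance matrix of dimension between $p/2$ and $p$, with spectrum in a fixed compact subset of $(0,\infty)$. Let $h_A$ be the density of $\|x\|^2$ for $x\sim N(0,A)$. Put $u=w-\operatorname{tr}A$ and $u'=w'-\operatorname{tr}A$. There is $c_*>0$ such that the following hold.*

*(a) For $w>0$ and $0\le z\le c_*$, $h_A(w)\le Cp^{-1/2}\exp(Cpz^2-z|u|/2)$.*

*(b) We have $h_A(\operatorname{tr}A)\ge cp^{-1/2}$. If $w\asymp w'\asymp p$, then*
$$\Big|\log\frac{h_A(w)}{h_A(w')}\Big|\le C+\frac{C(|u|+|u'|)|u-u'|}p.$$

*(c) If $|u|\le c_*p$, then*
$$(\log h_A)'(w)=-\frac u{2\operatorname{tr}A^2}+O\Big(\frac{u^2}{p^2}+\frac1{\sqrt p}\Big),$$
$$\big\|\mathbb E[xx^T\mid\|x\|^2=w]-A\big\|\le C\Big(\frac{|u|}p+\frac1{\sqrt p}\Big).$$

*Proof.* For small $|z|$, let $A_z=(A^{-1}+zI)^{-1}$. Then
$$h_A(w)=h_{A_z}(w)\,e^{zu/2}\,\mathbb Ee^{-z(\|x\|^2-\operatorname{tr}A)/2},$$
and the last factor is at most $e^{Cpz^2}$. The characteristic function of $h_{A_z}$ has modulus at most $(1+cy^2)^{-p/8}$ at $y$. Fourier inversion gives $h_{A_z}\le Cp^{-1/2}$ and $|h'_{A_z}|\le C/p$. Choosing the sign of $z$ proves (a).

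For (b), let $F(w)=\int_w^\infty(y-\operatorname{tr}A)h_A(y)\,dy$. Gaussian integration by parts gives
$$F(w)=2\,\mathbb E[x^TAx\mid\|x\|^2=w]\,h_A(w)\asymp wh_A(w).$$
Hence $|(\log F)'(w)|\le C|u|/w$. Comparison of second and fourth moments gives $F(\operatorname{tr}A)=\frac12\mathbb E|\|x\|^2-\operatorname{tr}A|\ge c\sqrt p$. Both claims follow.

For (c), choose $z$ with $\operatorname{tr}A_z=w$. Then $z=-u/\operatorname{tr}A^2+O(u^2/p^2)$. Part (b) gives $h_{A_z}(w)\ge cp^{-1/2}$, so $(\log h_A)'(w)=z/2+O(p^{-1/2})$.

The conditional law of $x$ given its norm is the same under $A$ and $A_z$. In their common eigenbasis its second moment matrix is diagonal. Size-biasing turns $\chi_1^2$ into $\chi_3^2$, so the entry belonging to an eigenvalue $a$ of $A_z$ is
$$a\,\frac{\mathbb Eh_{A_z}(w-a\chi_2^2)}{h_{A_z}(w)}=a+O(p^{-1/2}).$$
Finally, $\|A_z-A\|\le C|u|/p$. $\square$

To apply this lemma, take $W=\operatorname{diag}(w_1,\dots,w_n)$ in (B.1). Let $V_-$ consist of the columns of $V$ other than $V_a$, and set
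$$A=D-DV_-(V_-^TDV_-)^{-1}V_-^TD.\tag{B.2}$$
On the orthogonal complement of $V_-$, which has dimension $q-n+1$, this is the inverse of the compression of $D^{-1}$. Polar coordinates in that complement give two facts.

- **(F1)** As a function of $w_a$, $f_\sigma(W)$ is a positive mixture of the densities $h_A(w_a)$.
- **(F2)** Given $V_-$, $\sqrt{w_a}V_a$ is an $N(0,A)$ vector conditioned to have squared norm $w_a$.

Since $D-A$ has rank $n-1$ and bounded norm, $\operatorname{tr}A^l=\sum_j\sigma_j^l+O(n)$ for $l=1,2$. In particular, $|\operatorname{tr}A-t|\le C\kappa r$ for $\sigma\in\mathcal S$. Bounds on ratios and logarithmic derivatives that hold for every $h_A$ also hold for the mixture.

Let $[W]$ be obtained from $W$ by clipping its eigenvalues to $[t-M_0r,t+M_0r]$. Put $c_\sigma=f_\sigma([G])/f_0([G])$. Let $\mathcal W$ be the set of positive definite $W$ such that $H$ has at most $2k$ eigenvalues outside $[-M_0,M_0]$ and has spectral distribution within $\varepsilon_n+k/n$ of the semicircle law. On $\mathcal G$, every positive definite $G-X^TX$ belongs to $\mathcal W$, by (A.1).

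**Lemma B.2.** *On $\mathcal G$, the following hold uniformly over $\sigma\in\mathcal S$ and positive definite $W=G-X^TX$.*

*(a) If $\|H\|$ is at most a fixed constant, then $\log\{f_\sigma(W)/(c_\sigma f_0(W))\}=O(n\kappa)$. In Case I it is $o(n)$.*

*(b) We have $f_\sigma(W)\le c_\sigma\tilde f(W)$, where $\tilde f$ depends on neither $\sigma$ nor the data, and*
$$\int_{\|H\|>x}\tilde f(W)\,dW\le e^{-cn\kappa x}\qquad\text{for }x\ge C\kappa.$$

*Proof.* (a) By (A.1), the ordered spectra of $[W]$ and $[G]$ are within $\ell^1$-distance $2kM_0r$. If $\|H\|$ is bounded, the spectra of $W$ and $[G]$ are therefore within distance $Cr$.

Change the eigenvalues one at a time. By (F1) and Lemma B.1(b), a change of size $y$ alters $\log f_\sigma$ and $\log f_0$ by at most $C+C\kappa ry/p$. The total is $O(n\kappa)$. The same argument gives $f_\sigma([W])\le e^{Cn\kappa}c_\sigma f_0([W])$, with no restriction on $\|H\|$.

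In Case I, $\operatorname{tr}A=t+o(r)$ and $\operatorname{tr}A^2=ns^2(1+o(1))$. For $w_a=t+O(r)$, Lemma B.1(c) gives
$$\frac{\partial\log f_\sigma}{\partial w_a}=-\frac{w_a-t}{2ns^2}+o(r/p).$$
This also holds for $f_0$. Integrating the difference along a path of $\ell^1$-length $O(r)$ gives $o(r^2/p)=o(n)$.

(b) Apply Lemma B.1(a) with $z=c\kappa r/p$, together with Lemma B.1(b). For $w>0$ and $|w'-t|\le M_0r$,
$$h_A(w)/h_A(w')\le\exp(Cn\kappa^2-cn\kappa|w-t|/r).$$
At most $2k$ eigenvalues are clipped. We may therefore take
$$\tilde f(W)=\exp(Cn\kappa^2-cn\kappa\|H\|)\,f_0([W])\,I(W\in\mathcal W).$$

To integrate $\tilde f$, use unordered eigenvalue coordinates, whose Jacobian is proportional to $\prod_{a<b}|\eta_a-\eta_b|$. Suppose exactly $j\le2k$ coordinates lie outside $[-M_0,M_0]$. Their positions can be chosen in at most $n^j$ ways. Replace the $l$th of them by a point of $[M_0+2l-1,M_0+2l]$, and call the resulting matrix $W'$.

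By Lemma B.1(b), $f_0([W])\le e^{Cn}f_0(W')$. Each changed factor of the Jacobian was at most $2\|H\|$ and is now at least one. So the old Jacobian is at most $(2\|H\|)^{2kn}$ times the new one.

Average over the replacement points and integrate the unchanged coordinates. Since $f_0$ has total mass one,
$$\int_{\|H\|>x}\tilde f\le e^{Cn\kappa^2}\sum_{j=1}^{2k}n^j\int_{y\in\mathbb R^j,\ \|y\|_\infty>x}(2\|y\|_\infty)^{2kn}e^{-cn\kappa\|y\|_\infty}\,dy.$$
This gives the stated bound once $x/\kappa$ exceeds a large constant. $\square$

Put $\bar\mu=n\lambda_{0,1}^2$ and $\mathcal B=\{\mu:\bar\mu\ge\mu_1\ge\dots\ge\mu_k\ge b_0\}$. In integrals over $X$, the matrix $W$ always means $G-X^TX$.

**Lemma B.3.** *There is a constant $M$ with the following property. Fix a small $\varepsilon>0$ and any $c_1,C'>0$. Then w.h.p., simultaneously for $\mu\in\mathcal B$ and $\sigma\in\mathcal S$,*
$$\int_{\|H\|>M\kappa}\phi_\mu f_\sigma\,dX\le e^{-n}L(\mu_0,\sigma),\tag{B.3}$$
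$$\int_{\text{not }\varepsilon\text{-regular for }\mu}\phi_\mu f_\sigma\,dX\le\exp\Big(-cn-\frac{C'nK_n}{\mu_k}\Big)L(\mu_0,\sigma).\tag{B.4}$$

*Proof.* **Step 1: change of measure.** Let $L_0=L(\mu_0,\sigma_0)$, the true density of $G$. For nonrandom $\Phi\ge0$, Tonelli's theorem gives
$$\mathbb E_0\Big[L_0^{-1}\int\Phi(X,G-X^TX)\,dX\Big]\le\iint\Phi(X,W)\,dX\,dW.\tag{B.5}$$
Take $\Phi=\phi_{\mu_0}f_0I(\|H\|>M_0)$. By Markov's inequality, w.h.p. at least half of the integral defining $L_0$ comes from $\|H\|\le M_0$. Lemma B.2(a) then gives
$$L(\mu_0,\sigma)\ge c_\sigma e^{-Cn\kappa}L_0\qquad\text{for all }\sigma\in\mathcal S.\tag{B.6}$$
In Case I, $Cn\kappa$ can be replaced by $o(n)$.

Round each $\mu_i$ up to the grid $\{b_0(1+1/n)^j:j\ge0\}$, and call the result $\mu'$. Then $\phi_\mu\le e^{k/2}\phi_{\mu'}$, and at most $n^{2k}$ grid vectors arise.

Apply (B.5) to $\sum_{\mu'}\phi_{\mu'}\tilde fI(\|H\|>M_n)$, for a nonrandom sequence $M_n\ge C\kappa$. Markov's inequality, Lemma B.2(b) and (B.6) show that w.h.p., for all $\mu$ and $\sigma$,
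$$\int_{\|H\|>M_n}\phi_\mu f_\sigma\,dX\le e^{-cn\kappa M_n}L(\mu_0,\sigma).\tag{B.7}$$
Taking $M_n=M\kappa$ with $M$ large proves (B.3).

**Step 2: Case I.** Here $\kappa\le2$ and $K_n\to0$. A pair that is not $\varepsilon$-regular for $\mu$ is not $\varepsilon/2$-regular for $\mu'$. Consider
$$\Phi=\sum_{\mu'}\phi_{\mu'}f_0\,I\big(W\in\mathcal W,\ \|H\|\le2M,\ \text{not }\varepsilon/2\text{-regular for }\mu'\big).$$
Its integral is at most $e^{-cn}$, by Lemmas A.1(b) and A.2(a). Apply (B.5) and Markov's inequality. Passing from $f_0/L_0$ to $f_\sigma/L(\mu_0,\sigma)$ costs only $e^{o(n)}$, by Lemma B.2(a) and (B.6). Together with (B.3), this proves (B.4).

**Step 3: Case II.** Here $K_n\le C\kappa^2\le C\kappa s=o(\lambda_{0,k})$. Take $M_n=(\kappa\theta_{0,k})^{1/2}$. Since $\kappa M_n\gg1+K_n$, inequality (B.7) handles $\|H\|>M_n$.

On the remaining set $\mathcal X=\{X:\|H\|\le M_n\}$, Weyl's inequality shows that $XX^T/n$ has eigenvalues $\lambda_{0,i}(1+o(1))$. Write
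$$\phi_\mu(X)=(2\pi e)^{-nk/2}\det(XX^T/n)^{-n/2}e^{-nJ_\mu(X)/2},$$
where $J_\mu=\operatorname{tr}(Z^TZ)-\log\det(Z^TZ)-k\ge0$.

Since $M_n=o(\ell_1)$, a pair in $\mathcal X$ is $\varepsilon$-regular whenever $\|Z^TZ-I_k\|\le\varepsilon/2$. Moreover,
$$J_\mu\ge\tfrac12\operatorname{tr}(Z^TZ)-C\ge c\lambda_{0,k}/\mu_k-C.$$
Every irregular pair in $\mathcal X$ therefore has $J_\mu\ge c(1+\lambda_{0,k}/\mu_k)$.

The set $\mathcal X$, the determinant and $f_\sigma(G-X^TX)$ are unchanged by $X\mapsto QX$ for orthogonal $Q$. We may thus average both integrands in (B.4) over Haar $Q$.

For each $X\in\mathcal X$, we have $J_{\mu_0}(QX)=o(1)$ when $Q$ is within $(n\lambda_{0,1})^{-1}$ of a matrix diagonalizing $XX^T$ in decreasing order. These $Q$ have Haar measure at least $c(n\lambda_{0,1})^{-k^2}=e^{-o(n)}$. Hence the irregular part of $\mathcal X$ contributes at most
$$\exp\{-cn(1+\lambda_{0,k}/\mu_k)+o(n)\}\,L(\mu_0,\sigma).$$
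This proves (B.4). $\square$

Define
$$T_\sigma(x)=x+\frac1n\sum_{j=1}^q\frac{x\sigma_j}{x-\sigma_j}.$$

**Lemma B.4.** *There are $\rho,c_1>0$ such that the following hold w.h.p., uniformly over $\sigma\in\mathcal S$ and $\max_i|\mu_i/\lambda_{0,i}-1|\le2\rho$.*

*(a) For $i\le k$,*
$$\mu_i\frac{\partial\log L}{\partial\mu_i}=\frac n{2\mu_i}\{\hat\lambda_i-T_\sigma(\mu_i)\}+O(1).$$

*(b) For $j\le q$, $|\partial\log L/\partial\sigma_j|\le CnK_n$.*

*(c) For distinct $i,j\le k$, $\langle(x_j^Tv_i)^2\rangle\le C(\lambda_{0,i}+\kappa r)$. Also $\langle\|H\|\rangle\le C\kappa$.*

*Proof.* Fix a small $\varepsilon$. Let $\mathcal R$ be the set of pairs that are $\varepsilon$-regular for $\mu$ and satisfy $\|H\|\le M\kappa$.

On pairs regular for $\mu_0$, we have $\phi_\mu\ge e^{-C\rho n}\phi_{\mu_0}$. Hence $L(\mu,\sigma)\ge\frac12e^{-C\rho n}L(\mu_0,\sigma)$. For small $\rho$, Lemma B.3 now gives $\langle I(\mathcal R^c)\rangle\le e^{-cn}$. Every integrand below is bounded by $e^{o(n)}$, so the contribution of $\mathcal R^c$ is exponentially small. In particular, $\langle\|H\|\rangle\le C\kappa$.

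Write $\nu=(\mu,\sigma)$. Differentiating the likelihood gives
$$\frac{\partial\log L}{\partial\nu_j}=\frac{\langle\|x_j\|^2\rangle-n\nu_j}{2\nu_j^2}.\tag{B.8}$$
Let $\mathcal D_{ij}$ generate rotations of columns $i,j$ of $O$, so that $\mathcal D_{ij}x_i=x_j$ and $\mathcal D_{ij}x_j=-x_i$. For smooth $F$ and $\nu_i\ne\nu_j$, invariance of Haar measure gives
$$\langle F\,x_i^Tx_j\rangle=-\beta_{ij}\langle\mathcal D_{ij}F\rangle,\qquad\beta_{ij}=\frac{\nu_i\nu_j}{\nu_i-\nu_j}.\tag{B.9}$$
For $i\le k$ and $j\ne i$, the eigenvalue gaps imply $|\beta_{ij}|\le C\min(\nu_i,\nu_j)$.

(a) Fix $i\le k$, and put $y_j=x_j^Tv_i$. Since $G=\sum_{j\le p}x_jx_j^T$,
$$\sum_{j\ne i}y_j\,x_i^Tx_j=(n\hat\lambda_i-\|x_i\|^2)y_i.$$
Choose a fixed smooth function $\chi$ with $\chi(y)=1/y$ for $|y|\ge1$. Apply (B.9) to $F=y_j\chi(y_i)$ and sum over $j\neq i$:
$$\big\langle y_i\chi(y_i)(n\hat\lambda_i-\|x_i\|^2)\big\rangle=\sum_{j\ne i}\beta_{ij}\big\langle y_i\chi(y_i)-y_j^2\chi'(y_i)\big\rangle.$$

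On $\mathcal R$, Lemma A.2(c) gives $y_i\chi(y_i)=1$ and $|\chi'(y_i)|\le C/(n\mu_i)$. On the same set,
$$\sum_{j\le k}y_j^2=r(\gamma_i-v_i^THv_i)\le Cn\mu_i,\qquad\sum_{j>k}y_j^2=v_i^TWv_i\le Cp\le Cn\mu_i^2.$$
Consequently,
$$\langle\|x_i\|^2\rangle=n\hat\lambda_i-\sum_{j>k}\beta_{ij}+O(\mu_i).$$
Substitution in (B.8) proves (a).

(b) Condition on $X\in\mathcal R$ and diagonalize $W$. Then $\|x_{k+j}\|^2=\sum_aw_aV_{ja}^2\le\|W\|\le Cp$. This suffices when $e_1>c_1$.

Suppose $e_1\le c_1$. Every matrix (B.2) satisfies $|w_a-\operatorname{tr}A|\le C(r+pe_1)$, which is at most $c_*p$ if $c_1$ is small. By (F2) and Lemma B.1(c),
$$w_a\langle V_{ja}^2\mid X\rangle=\langle A_{jj}\mid X\rangle+O(\sqrt{n/p}+e_1).$$
In particular, $\langle V_{ja}^2\mid X\rangle\le C/p$ for every $a$. Formula (B.2) gives $0\le\sigma_j-A_{jj}\le C\sum_{b\ne a}V_{jb}^2$, so $\langle A_{jj}\mid X\rangle=\sigma_j+O(n/p)$. Sum over $a$ and use (B.8).

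(c) If $\theta_{0,i}$ is below a large fixed constant, then $y_j^2\le Cn\mu_i\le Cr$ on $\mathcal R$, which suffices. Otherwise, take the inner product of the first identity in (A.3) with $z_j$:
$$\Big(\frac{\gamma_i}{\theta_j}-\|z_j\|^2\Big)\alpha_j=\sum_{l\le k,\ l\ne j}(z_j^Tz_l)\alpha_l+z_j^THv_i.$$
On $\mathcal R$, both $\gamma_i/\theta_i$ and $\|z_j\|^2$ are close to one. By A3, the coefficient on the left has modulus at least $c\max(1,\theta_i/\theta_j)\ge c(\theta_i/\theta_j)^{1/2}$. Also $\|\alpha\|\le C\theta_i$. Thus
$$y_j^2=\frac{r\alpha_j^2}{\theta_j}\le Cr\Big\{\theta_i\sum_{l\le k,\ l\ne j}(z_j^Tz_l)^2+\frac{\kappa^2}{\theta_i}\Big\}.$$
Finally, (B.9) with $F=x_j^Tx_l$ gives
$$\langle(x_j^Tx_l)^2\rangle=\beta_{jl}\langle\|x_j\|^2-\|x_l\|^2\rangle\le Cn\mu_j\mu_l.$$
So $\langle(z_j^Tz_l)^2\rangle\le C/n$. The claim follows from $r\theta_i/n=\mu_i$ and $\kappa\le C\theta_i$. $\square$

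## Appendix C. Posterior Distribution of the Eigenstructure

### C.1 Proof of Lemma 4.1

Fix $\omega=(U,\Sigma_e)$. For ordered $\lambda$, let $(\mu,\sigma)$ be the spectrum of $\Sigma=U\operatorname{diag}(\lambda)U^T+\Sigma_e$. Let $\bar\pi$ be the prior density of the ordered strengths.

The prior of $\omega$ is invariant under permutations of the columns of $U$, and under $(U,\Sigma_e)\mapsto(OU,O\Sigma_eO^T)$. Averaging over $O$ shows that the posterior of the ordered strengths is a mixture of the densities
$$\pi_\omega(\lambda)\propto\bar\pi(\lambda)L(\mu,\sigma).$$

**Step 1: the bulk spectrum.** We have $\mu_i=\lambda_i+O(1)$, and $\sigma$ interlaces the spectrum of $\Sigma_e$. Hence $\sum_j\sigma_j^l=pm_l(\Sigma_e)+O(1)$ for $l=1,2$.

Write $\Sigma_e$ in blocks $\Omega_{ab}$ relative to $U$ and its orthogonal complement. Let $\sigma^*$ be the ordered spectrum of $\Omega_{22}$, which does not depend on $\lambda$. Interlacing gives $\sigma_j\le\sigma_j^*$ and $\|\sigma-\sigma^*\|_1\le C$. If $y=\lambda_k-b_1>0$, then in this basis
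$$\Sigma\succeq\operatorname{diag}\big(\Lambda+\Omega_{11}-yI_k,\ \Omega_{22}-\Omega_{21}\Omega_{12}/y\big).$$
The eigenvalues of the first block are at least $b_1$, and those of the second are at most $b_1$. Therefore $\sum_j\sigma_j\ge\operatorname{tr}\Omega_{22}-kb_1^2/y$. In all cases, $\|\sigma-\sigma^*\|_1\le C/\mu_k$.

The segment from $\sigma$ to $\sigma^*$ lies in $\mathcal S$. Lemma B.4(b) gives
$$\Big|\log\frac{L(\mu_0,\sigma)}{L(\mu_0,\sigma^*)}\Big|\le\frac{CnK_n}{\mu_k}.\tag{C.1}$$

**Step 2: localization.** Let $\lambda\notin\mathcal N$, and suppose first that $\mu\in\mathcal B$. By Lemma A.2(c), no decomposition of $G$ is $\rho/5$-regular for $\mu$. Thus (B.4) and (C.1) give $L(\mu,\sigma)\le e^{-cn}L(\mu_0,\sigma^*)$.

On $\mathcal G$ we have $\bar\mu\ge2\hat\lambda_1$. By (B.8), $\mu_i\,\partial\log L/\partial\mu_i\le-n/4$ whenever $\mu_i\ge\bar\mu$. Capping the coordinates at $\bar\mu$ therefore gives, for every $\lambda\notin\mathcal N$,
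$$(1+\lambda_1)L(\mu,\sigma)\le2\bar\mu e^{-cn}L(\mu_0,\sigma^*).$$

Next consider the set $\max_i|\lambda_i/\lambda_{0,i}-1|\le1/n$. Its prior mass is at least $\exp\{-C\bar a\log(n\lambda_{0,1})\}=e^{-o(n)}$. On this set, $L(\mu,\sigma)\ge e^{-o(n)}L(\mu_0,\sigma^*)$, by Lemma B.4(a), (C.1) and $K_n=o(\lambda_{0,k})$. Dividing the two bounds proves (4.1).

**Step 3: the derivative.** Let $\lambda\in\mathcal N$, and let $\xi_i$ be the $i$th eigenvector of $\Sigma$. We have $\|\Sigma u_i-\lambda_iu_i\|\le b_1$, and every eigenvalue other than $\mu_i$ is at least $c\lambda_i$ away from $\lambda_i$. Hence
$$\frac{\partial\mu_i}{\partial\lambda_i}=(u_i^T\xi_i)^2\ge1-C\lambda_i^{-2}.$$
All eigenvalues are nondecreasing in $\lambda_i$, and their sum has derivative one. So the other eigenvalues move at total speed at most $C\lambda_i^{-2}$. By Lemma B.4, they contribute $O(n(1+K_n)/\lambda_i)$ to $\lambda_i\,\partial\log L/\partial\lambda_i$.

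Since $p/(n\lambda_i^2)\le C$,
$$T_\sigma(\mu_i)=\lambda_i+\frac pn\Big\{m_1(\Sigma_e)+\frac{m_2(\Sigma_e)}{\lambda_i}\Big\}+O(1),\qquad|\hat\lambda_i-T_\sigma(\mu_i)|\le C\lambda_i.$$
Finally, $\bar\pi$ is a sum over permutations of products of inverse-gamma densities. Thus $\lambda_i\,\partial\log\bar\pi/\partial\lambda_i=-a_i(\lambda)+h/(2\lambda_i)$, with $a_i(\lambda)$ a convex combination of the $a_j$. Combining these facts with Lemma B.4(a) gives (4.2). $\square$

### C.2 Proof of Theorem 4.2

Let $T(x)=x+t/n+s^2/x$ and $\lambda_i^*=s/g(\gamma_i)$. On $\mathcal G$,
$$T(\lambda_i^*)=\hat\lambda_i,\qquad\lambda_i^*/\lambda_{0,i}\to1.$$
Lemma A.1(c) and $\gamma_i\ge2+c$ give $\tilde\lambda_i=\lambda_i^*(1+O_p(1/n))$. We may therefore work with $\lambda_i^*$. Take $\rho$ small enough that $c\le T'(\lambda_i)\le1$ on $\mathcal N$.

**Step 1: the posterior.** Put $w_i=\sqrt n(\lambda_i-\lambda_i^*)/\lambda_{0,i}$. Since $K_n\le C(1+pe_1/n)$, formula (4.2) becomes
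$$\frac{\partial\log\pi_\omega}{\partial w_i}=-\frac{\lambda_{0,i}^2}{2\lambda_i^2}\Big(1-\frac{s^2}{\lambda_i\lambda_i^*}\Big)w_i+O(\sqrt nR_i)\qquad\text{on }\mathcal N.$$
The coefficient of $-w_i$ is bounded above and below by positive constants.

Condition on $\mathcal N$ and on the other coordinates. For $|w_i|\ge C(1+\sqrt nR_i)$, the log density decreases away from zero with slope at least one in absolute value. The excess of $|w_i|$ over this level is therefore stochastically dominated by a standard exponential variable. With (4.1), this gives
$$\mathbb E[|w_i|\mid Y]\le C(1+\sqrt nR_i)\quad\text{w.h.p.}$$

Suppose $\sqrt nR_j\to0$, and note that $R_1\le\dots\le R_j$. Condition on $\mathcal N$, on $\omega$ and on $w_{j+1},\dots,w_k$. The laws of $(w_1,\dots,w_j)$ are uniformly tight by the preceding argument. On compact sets, their log densities have gradient $(-w_i/\tau_i^2)_{i\le j}+o(1)$, uniformly in the conditioning variables.

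These laws therefore approach $\bigotimes_{i\le j}N(0,\tau_i^2)$ uniformly in total variation. Mixing and using (4.1) proves the first assertion of (b).

**Step 2: the center.** By (B.8), the true score $\lambda_{0,i}\,\partial\log L(\mu_0,\sigma_0)/\partial\mu_i$ is the conditional expectation, given $G$, of a $(\chi_n^2-n)/2$ variable. It is therefore $O_p(\sqrt n)$. Lemma B.4(a) gives
$$\Delta_i:=\frac{\sqrt n\{\hat\lambda_i-T_{\sigma_0}(\lambda_{0,i})\}}{2\lambda_{0,i}}=O_p(1).\tag{C.2}$$
Since $T_{\sigma_0}(\lambda_{0,i})=T(\lambda_{0,i})+O(1)$ and $T'(\lambda_{0,i})=2/\tau_i^2$,
$$\sqrt n(\lambda_i^*/\lambda_{0,i}-1)=\tau_i^2\Delta_i+o_p(1)+O_p(\sqrt n/\lambda_{0,i}).$$
Together with Step 1, this proves (a).

For fixed $y\in\mathbb R^k$, let $\mu_i=\lambda_{0,i}(1+y_i/\sqrt n)$. Along the segment from $\mu_0$ to $\mu$, we have $T'_{\sigma_0}(\mu_i)=2/\tau_i^2+o(1)$. Integrating Lemma B.4(a) gives
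$$\log\frac{L(\mu,\sigma_0)}{L(\mu_0,\sigma_0)}=\sum_{i\le k}\Big(y_i\Delta_i-\frac{y_i^2}{2\tau_i^2}\Big)+o_p(1).\tag{C.3}$$

This likelihood ratio is the conditional expectation of $\phi_\mu/\phi_{\mu_0}$ given $G$. It has mean one and second moment at most $\prod_i(1-y_i^2/n)^{-n/2}$, so it is uniformly integrable.

Take any subsequence along which the $\tau_i$ converge and $\Delta$ converges in law. By (C.3), the limit has moment generating function $\exp\{\sum_iy_i^2/(2\tau_i^2)\}$. Hence $(\tau_i\Delta_i)_{i\le k}\Rightarrow N_k(0,I_k)$. Since $\sqrt n/\lambda_{0,i}\le\sqrt nR_j\to0$ for $i\le j$, the second assertion of (b) follows. The two normal limits imply the coverage statement. $\square$

### C.3 Proof of Corollary 4.3

A matrix with spectrum $(b_1,\dots,b_1,\sigma_0)$ has moments $m_{0,l}+O(1/p)$. By Lemma A.1(c), whose proof does not use A5, it satisfies both moment constraints in (3.2) strictly, w.h.p. The constraint set then has positive Lebesgue measure.

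After decreasing $\delta_0$ if necessary, A5 holds with bounded $\bar a$, $e_1=2\log n/\sqrt{np}$ and $e_2=2\log n/n$. By A4, $R_i\le\lambda_{0,i}^{-1}+C\log n/n$. Apply Theorem 4.2. $\square$

### C.4 Proof of Proposition 4.4

(a) Put $b=C_0-c_0$. The parameter pairs
$$(\lambda,\Sigma_e)=(x_n,C_0I_p)\quad\text{and}\quad(x_n+b,\ C_0I_p-buu^T)$$
give the same distribution. This yields the lower bound of order $x_n^{-1}$. With $\Sigma_e=C_0I_p$, the laws for $\lambda=x_n$ and $\lambda=x_n(1+n^{-1/2})$ have bounded Kullback–Leibler divergence. Le Cam's two-point argument yields the lower bound of order $n^{-1/2}$.

(b) We use a conditional second moment argument, as in Perry et al. (2018), with a spike distribution adapted to $\Sigma_e$. Let $\sigma_1,\dots,\sigma_p$ be the eigenvalues of $\Sigma_e$. In its eigenbasis, give $u$ the coordinates $\pm\sigma_j/(\operatorname{tr}\Sigma_e^2)^{1/2}$, with independent fair signs.

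Write $\lambda=\theta\{\operatorname{tr}(\Sigma_e^2)/n\}^{1/2}$ and $Y=\sqrt\lambda\,uz^T+E$, where $z\sim N_n(0,I_n)$ and $E$ is the noise matrix. Let $Q$ be the law of $E$. Let $Q_\theta$ be the law of $Y$ conditional on $\|z\|^2\le n/\theta_+$, an event whose probability tends to one.

With an independent copy $(u',z')$, the inequality $\cosh x\le e^{x^2/2}$ gives
$$\int\Big(\frac{dQ_\theta}{dQ}\Big)^2dQ=\mathbb E\,e^{\lambda(u^T\Sigma_e^{-1}u')(z^Tz')}\le\mathbb E\,e^{\theta^2(z^Tz')^2/(2n)}\le\frac2{\sqrt{1-\theta_+}}=:C_+.$$
By the Cauchy–Schwarz inequality, any event with $Q_\theta$-probability tending to one has $Q$-probability at least $1/C_+-o(1)$.

Choose more than $C_+$ distinct values of $\theta$ in $[\theta_-,\theta_+]$. A uniformly consistent estimator would supply disjoint such events, one for each value. Their $Q$-probabilities would sum to more than one, a contradiction. $\square$

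### C.5 Proof of Theorem 4.5

Use the representation in Section C.1. Given $(\omega,\lambda)$, the posterior eigenvectors of the rotated covariance are the $o_j$, with law $\langle\cdot\rangle$. By (4.1), it suffices to consider $\lambda\in\mathcal N$.

Put $y=t/(t+n\lambda_{0,i})=m_{0,1}d_i/(1+m_{0,1}d_i)$. On $\mathcal G$ we have $t/(n\hat\lambda_i)=y(1+o(1))$. Also $\kappa r/p=e_1+o(1)$. Consider the identity
$$1-(o_i^T\hat\xi_i)^2=\frac{t+rv_i^THv_i+\sum_{j\le k,\,j\ne i}(x_j^Tv_i)^2}{n\hat\lambda_i}.$$
Lemma B.4(c) gives
$$1-\langle(o_i^T\hat\xi_i)^2\rangle=y\{1+O(e_1)+o(1)\}+O(1/n).$$

The same identity holds for the true decomposition, with $o_i=\xi_{0,i}$. Apply Lemma B.4(c) at $(\mu_0,\sigma_0)$, and Markov's inequality conditionally on $G$. This gives
$$1-(\xi_{0,i}^T\hat\xi_i)^2=y\{1+O_p(e_1)+o_p(1)\}+O_p(1/n).$$

The matrix $\langle o_io_i^T\rangle$ commutes with every orthogonal matrix that commutes with $S$. It is therefore diagonal in the sample eigenbasis. For $a\ne i$, its entry $\langle(o_i^T\hat\xi_a)^2\rangle$ is $O(e_1)+o(1)$, as follows.

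- For $a\le k$, use Lemma B.4(c).
- For $k<a\le n$, use $(x_i^Tv_a)^2\le r(M_0+\|H\|)$ and $n\hat\lambda_a\ge cp$.
- For $a>n$, the entries are equal, and hence at most $1/(p-n)$.

Expanding $\xi_{0,i}$ in this basis gives
$$\langle1-(\xi_{0,i}^To_i)^2\rangle=(2y-y^2)\{1+O_p(e_1)+o_p(1)\}+O_p(1/n),$$
uniformly in $\omega$ and $\lambda\in\mathcal N$.

By Step 3 of Section C.1, the sine of the angle between $u_{(i)}$ and $o_i$ is at most $C/\lambda_{0,i}$. This sine is a metric on lines, and $\lambda_{0,i}^{-2}=o(y)$. By Minkowski's inequality, replacing $o_i$ by $u_{(i)}$ preserves the last expansion. Since $2y-y^2=1-(1+m_{0,1}d_i)^{-2}$, the theorem follows. $\square$
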